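\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\cran}{\overline{\operatorname{ran}}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\Wr}{W^{\circ}}
\newcommand{\step}[1]{\smallskip\noindent\textsc{#1}}

\title{Which compositions and convex combinations\\
of firmly nonexpansive mappings attain\\
their minimal displacement vector?}
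\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The minimal displacement vector of a composition of firmly nonexpansive
mappings does not depend on the order of the factors. Whether it is attained
does. Bauschke and Moursi proved that attainment survives cyclic shifts, and
an example of De Pierro shows that other permutations can destroy it.

We determine all the ways in which attainment can depend on the order of a
composition, and on the weights of a convex combination, of $m$ mappings.
A set of orders, with repetitions allowed, occurs if and only if it is closed
under cyclic shifts, powers and roots. A set of weights occurs if and only if
it is $F_\sigma$. Smooth proximal mappings on $\RR^2$ and on $\RR^m$,
respectively, suffice, and projectors in $\RR^3$ realize every such set of
orders compatible with idempotence. These dimensions are optimal. For
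$m\ge3$ projectors onto closed \emph{affine} subspaces of an
infinite-dimensional space, the orders and the weights can be prescribed
simultaneously and independently.
\end{abstract}

\section{Introduction and Standing Assumptions}

Our setting is the following:
\[
\boxed{\text{$X$ is a real Hilbert space, $m\ge2$, $I:=\{1,\dots,m\}$, and
$T_1,\dots,T_m\colon X\to X$}}
\]
are \emph{firmly nonexpansive}, i.e.,
$\|T_ix-T_iy\|^2\le\scal{x-y}{T_ix-T_iy}$ for all $x,y\in X$. Proximal
mappings, and in particular projectors $P_C$ onto nonempty closed convex
sets, are examples. For nonexpansive $T\colon X\to X$, the set
$\cran(\Id-T)$ is convex, and its element of least norm is the
\emph{minimal displacement vector} $v_T$. We say that $v_T$ is
\emph{attained} if $v_T\in\ran(\Id-T)$. When $v_T=0$, this means that $T$
has a fixed point.

Let $W$ be the set of nonempty finite words $w=w_1\cdots w_n$ with letters
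in $I$, and let
$\Delta:=\{\lambda\in\left]0,1\right[^m \mid \sum_i\lambda_i=1\}$. We put
\[
\boxed{T_w:=T_{w_n}\cdots T_{w_1}\quad(w\in W),\qquad
T_\lambda:=\textstyle\sum_{i\in I}\lambda_iT_i\quad(\lambda\in\Delta),}
\]
and we use the same notation for any other family of mappings indexed by
$I$. The objects of this paper are
\[
\boxed{\cL:=\{w\in W\mid v_{T_w}\text{ is attained}\},\qquad
\cA:=\{\lambda\in\Delta\mid v_{T_\lambda}\text{ is attained}\}.}
\]

The vectors themselves are well understood. Extending \cite{Bau03}, it was
shown in \cite{BMMW12} that
\begin{equation}\label{e:zero}
v_{T_1}=\dots=v_{T_m}=0\quad\Rightarrow\quad v_{T_w}=v_{T_\lambda}=0 .
\end{equation}
Bauschke and Moursi obtained sharp bounds on $\|v_{T_w}\|$ and
$\|v_{T_\lambda}\|$ in \cite{BM18}, and then
\cite[Theorems~4.1 and~5.1]{BM20} the formulae
\begin{equation}\label{e:range}
\cran(\Id-T_w)=\overline{\textstyle\sum_{k}\ran(\Id-T_{w_k})},\qquad
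\cran(\Id-T_\lambda)=\overline{\textstyle\sum_{i}\lambda_i\ran(\Id-T_i)}.
\end{equation}
So $v_{T_w}$ is insensitive to the order of the letters. On attainment,
\cite[Proposition~2.6 and Example~2.7]{BM18} give this information (see also
\cite[Remark~4.9]{BM20}):
\begin{quote}\em
The set $\cL$ is closed under cyclic shifts. By an example of De Pierro
{\rm\cite{DeP}}, it can contain $123$ without containing $213$.
\end{quote}
This leads us to ask: \emph{Does attainment obey any further law? Which sets
can $\cL$ and $\cA$ be?}

To state the answer, extend each $w\in W$ to a periodic sequence
$(w_k)_{k\in\ZZ}$. Write $u\sim w$ if the two sequences are translates of one
another; equivalently, if some power of $u$ is a cyclic shift of some power
of $w$. A set of words is \emph{saturated} if it is a union of
$\sim$-classes, that is, if it is closed under cyclic shifts, powers and
roots. Let
\[
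\Wr:=\{w\in W\mid w_k\ne w_{k-1}\text{ for all }k\in\ZZ\}.
\]
If the $T_i$ are projectors, then $\cL$ contains every power of a single
letter, and deleting one of two cyclically adjacent equal letters does not
affect membership in $\cL$. In that case $\cL$ is determined by
$\cL\cap\Wr$. We prove the following.

\begin{itemize}
\item The possible sets $\cL$ are exactly the saturated sets. All of them
occur for smooth proximal mappings on $\RR^2$ (Theorem~\ref{t:prox}). Every
saturated subset of $\Wr$ occurs as $\cL\cap\Wr$ for projectors in $\RR^3$
(Theorem~\ref{t:proj}).
\item The possible sets $\cA$ are exactly the $F_\sigma$ subsets of $\Delta$.
All of them occur for smooth proximal mappings on $\RR^m$
(Theorem~\ref{t:weights}).
\item If $m\ge3$ and $\dim X=\infty$, then every pair consisting of a
saturated subset of $\Wr$ and an $F_\sigma$ subset of $\Delta$ occurs as
$(\cL\cap\Wr,\cA)$ for projectors onto closed affine subspaces
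(Theorem~\ref{t:affine}).
\end{itemize}
Each dimension is shown to be optimal (for projectors, when $m\ge3$).

The closest earlier work concerns relaxation, with the order held fixed.
Komisarski and Paszkiewicz \cite{KP} showed that, for at least three convex
sets in dimension at least three, the parameters $\alpha\in[0,1]$ for which
the composition of the $\alpha$-relaxed projectors has a fixed point can form
any $F_\sigma$ set containing $0$. Baillon, Combettes and Cominetti
\cite[Examples~2.4 and~2.6]{BCC} used De Pierro's example, and infinite
products of it, to show that either one of $T_3T_2T_1$ and
$(T_1+T_2+T_3)/3$ can have a fixed point while the other has none. From
these works we take the idea of letting cycles escape along an extra
coordinate, and the use of infinite products. The convex constructions
depend on a curved boundary and are unavailable for affine subspaces. There
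we prove an approximation theorem (Proposition~\ref{p:finite}): in finite
dimensions, the fixed points of $T_w$ and $T_\lambda$ can follow an
essentially arbitrary function of the order and the weights.

Sections~\ref{s:comp}, \ref{s:conv} and~\ref{s:aff} treat compositions,
convex combinations and affine subspaces in turn. A \emph{$w$-cycle} of
$(T_i)_{i\in I}$, where $w$ has length $n$, is an $n$-periodic sequence
$(x_k)_{k\in\ZZ}$ with $x_k=T_{w_k}x_{k-1}$. Standard facts can be found in
\cite{BC}. We also use that $\Id-T$ is maximally monotone when $T$ is
nonexpansive, so that \cite[Theorem~12.41]{RW}
\begin{equation}\label{e:int}
\dim X<\infty\quad\Rightarrow\quad
\operatorname{int}\cran(\Id-T)\subseteq\ran(\Id-T).
\end{equation}

\section{Compositions}\label{s:comp}

We begin with the necessary condition.

\begin{proposition}\label{p:sat}
The set $\cL$ is saturated.
\end{proposition}
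\begin{proof}
Cyclic shifts are covered by \cite[Proposition~2.6]{BM18}. Let $w\in W$,
$k\ge1$, $T:=T_w$ and $v:=v_T$. For every nonexpansive $S$ we have
$S^nx/n\to-v_S$ by \cite{Pazy}; hence $v_{T^k}=kv$. Given $x\in X$, put
$d_j:=T^jx-T^{j+1}x$.

If $d_0=v$, then $\|d_j\|\le\|v\|$, so $d_j=v$ for all $j$, and
$x-T^kx=kv$. Conversely, suppose that $x-T^kx=kv$. Then
$\|Tx-T^kTx\|\le\|kv\|$, so $Tx-T^kTx=kv$. Subtracting gives $d_k=d_0$.
As a composition of firmly nonexpansive mappings, $T$ is averaged, so there
is $\kappa>0$ with
$\kappa\|d_j-d_{j+1}\|^2\le\|d_j\|^2-\|d_{j+1}\|^2$ for all $j$. Summing
over $0\le j<k$ yields $d_0=\dots=d_k$, and thus $d_0=v$.
\end{proof}

The next lemma lifts a family of contractions so that their action is
preserved only above a prescribed set.

\begin{lemma}\label{l:lift}
Let $F\subseteq\RR^d$ be a bounded $F_\sigma$ set, let
$\theta\in\left]0,\frac12\right]$, and let $S_ix:=\theta x+c_i$ with
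$c_i\in\RR^d$. There exist $H\colon\RR^d\to[0,+\infty]$, finite exactly on
$F$, and $C^\infty$ proximal mappings $T_i$ on $\RR^d\times\RR$ with
$v_{T_i}=0$ such that:
\begin{enumerate}
\item[\rm(i)] if $t\ge H(x)$, then $T_i(x,t)=(S_ix,t)$;
\item[\rm(ii)] if $t<H(x)$, then the last coordinate of $T_i(x,t)$ exceeds $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $F$ as an increasing union of closed sets $F_n$, $n\ge1$. For each $n$
and each closed ball with rational centre and radius that misses $F_n$,
choose a $C^\infty$ function with values in $[0,n]$ that is supported in the
ball and equals $n$ on the concentric ball of half the radius. List these
functions as $(h_j)_{j\ge1}$ and put $H:=\sup_jh_j$. Then $H\le n$ on $F_n$,
and $H=+\infty$ outside $F$.

Let $\rho\in C^\infty(\RR)$ vanish on $\left]-\infty,0\right]$, with
$\rho''>0$ on $\left]0,1\right[$ and $\rho''=0$ elsewhere. Set
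\[
\phi(x,t):=\sum_{j\ge1}\eps_j\,\rho(h_j(x)-t),\qquad
f_i(x,t):=\tfrac{1-\theta}{2}\|x\|^2-\scal{c_i}{x}+\phi(x,t).
\]
Each $\rho(h_j(x)-t)$ has bounded derivatives of every positive order, and
its Hessian is the sum of the two matrices
\[
\rho''(h_j-t)\,(\nabla h_j,-1)(\nabla h_j,-1)^{\top}\succeq0
\quad\text{and}\quad
\rho'(h_j-t)\operatorname{diag}(\nabla^2h_j,0).
\]
Choose $\eps_j>0$ so small that both matrices, multiplied by $\eps_j$, have
norm at most $2^{-j-1}\theta$, and that the $j$th term of $\phi$ has its
value at the origin, and all its partial derivatives of orders $1,\dots,j$,
bounded by $2^{-j}$. Then $\phi$ is $C^\infty$ and
\[
0\preceq\operatorname{diag}\big((1-\tfrac32\theta)\Id,0\big)
\preceq\nabla^2f_i\preceq\Id .
\]
Hence $T_i:=\Id-\nabla f_i$ is a nonexpansive gradient of a convex function,
and so it is a proximal mapping \cite[Corollaire~10.c]{Moreau}. Since $f_i$
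is bounded below and $f_i(T_iz)\le f_i(z)-\frac12\|\nabla f_i(z)\|^2$, we
have $\inf\|\nabla f_i\|=0$, i.e., $v_{T_i}=0$. If $t\ge H(x)$, then
$\nabla\phi(x,t)=0$, which gives (i). The last coordinate of $T_i(x,t)$ is
$t+\sum_j\eps_j\rho'(h_j(x)-t)$, which gives (ii).
\end{proof}

Here is the first main result.

\begin{theorem}\label{t:prox}
A set $L\subseteq W$ equals $\cL$ for some family of $m$ firmly nonexpansive
mappings if and only if it is saturated. In that case the mappings can be
chosen to be $C^\infty$ proximal mappings on $\RR^2$ with $v_{T_i}=0$.
\end{theorem}
\begin{proof}
Necessity is Proposition~\ref{p:sat}. Let $L$ be saturated, and put
$S_ix:=(x+i)/(m+2)$ on $\RR$. The unique fixed point of $S_w$ is the number
$x_w$ with periodic expansion $0.\overline{w_nw_{n-1}\cdots w_1}$ in base
$m+2$. The digits $0$ and $m+1$ do not appear, so $x_u=x_w$ implies
$u\sim w$. The $w$-cycle of $(S_i)$ consists of the points $x_u$, where $u$
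runs through the cyclic shifts of $w$.

Apply Lemma~\ref{l:lift} to the countable set $F:=\{x_w\mid w\in L\}$. By
\eqref{e:zero}, $w\in\cL$ if and only if $T_w$ has a fixed point. If
$w\in L$, then $H$ is finite on the $w$-cycle of $(S_i)$, and (i) shows that
$T_w$ fixes $(x_w,t)$ for large $t$. Conversely, let $T_w$ fix $(x,t)$. No
$T_i$ lowers the last coordinate, so none of the $n$ steps raises it. Thus
(i) applies at every step. It follows that $x=x_w$ and $H(x_w)\le t$. Hence
$x_w\in F$ and $w\in L$.
\end{proof}

The plane cannot be replaced by the line, where for instance the inequivalent
words $1122$ and $1212$ always behave alike:

\begin{proposition}
If $X=\RR$, then $\ran(\Id-T_w)=\sum_k\ran(\Id-T_{w_k})$. In particular,
$\cL$ is closed under all permutations of the positions in a word.
\end{proposition}
\begin{proof}
The functions $\Id-T_i$ are continuous and nondecreasing. The left side is an
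interval contained in the interval $R$ on the right, and by \eqref{e:range}
they have the same closure. If $R$ has a largest element, then each
$\Id-T_{w_k}$ equals its maximum near $+\infty$. So $x-T_wx=\max R$ for
large $x$. A smallest element is handled in the same way.
\end{proof}

We turn to projectors. The following reduction is of the same kind as
\cite[Proposition~1]{CRW}.

\begin{lemma}\label{l:shadow}
Let $C_i\subseteq\RR^d\times\RR$ be nonempty closed convex sets with
$C_i+(\{0\}\times\RR_+)=C_i$, and let $T_i=P_{C_i}$. Let $K_i$ be the image
of $C_i$ in $\RR^d$, and let $D_i:=\overline{K_i}$. Then $w\in\cL$ if and
only if $(P_{D_i})$ has a $w$-cycle $(y_k)$ with $y_k\in K_{w_k}$ for
all $k$.
\end{lemma}
\begin{proof}
By \eqref{e:zero}, $w\in\cL$ means that $(T_i)$ has a $w$-cycle. The point
$(y',t')=T_i(y,t)$ satisfies
$\scal{y-y'}{z-y'}+(t-t')(s-t')\le0$ for all $(z,s)\in C_i$. The choice
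$(z,s)=(y',t'+1)$ gives $t'\ge t$. So the last coordinate is constant along
a cycle, and for $t'=t$ the inequality says that $y'=P_{D_i}y$, where
$y'\in K_i$. Conversely, given $(y_k)$, take $t$ so large that
$(y_k,t)\in C_{w_k}$ for all $k$. Then $(y_k,t)$ is the point nearest to
$(y_{k-1},t)$ in $D_{w_k}\times\RR$, and hence also in $C_{w_k}$.
\end{proof}

As with billiard trajectories between separated obstacles, the cycles between
well placed discs remember their itineraries.

\begin{lemma}\label{l:discs}
There are pairwise disjoint closed discs $D_1,\dots,D_m\subseteq\RR^2$ such
that, for $u,w\in\Wr$, a $u$-cycle and a $w$-cycle of $(P_{D_i})$ can share
a point only if $u\sim w$.
\end{lemma}
\begin{proof}
Let $D_i$ have radius $r$ and centre $c_i:=(\cos2\theta_i,\sin2\theta_i)$,
where $\theta_i:=2^{-i}$. For $j\ne k$,
\[
e_{jk}:=\frac{c_k-c_j}{\|c_k-c_j\|}
=\pm\big(-\sin(\theta_j+\theta_k),\cos(\theta_j+\theta_k)\big).
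\]
Thus $|\scal{e_{ji}}{e_{jk}}|=\cos(\theta_i-\theta_k)>0$ whenever
$i\ne j\ne k$. Put $E:=\bigcup_{j\ne k}P_{D_j}(D_k)$.

\step{Claim:} For small $r$, each $P_{D_i}$ is injective on
$E\setminus D_i$.\\
Otherwise, along some sequence $r\to0$ and with fixed indices, there are
distinct points $x\in P_{D_j}(D_k)$ and $x'\in P_{D_{j'}}(D_{k'})$, with
$j,j'\ne i$, on the same ray from $c_i$. Write $x=c_j+ra$ and
$x'=c_{j'}+ra'$, with unit vectors $a\to e_{jk}$ and $a'\to e_{j'k'}$. In the
limit $e_{ij}=e_{ij'}$. The centres lie on a circle, so $j=j'$. Now
$x-x'=r(a-a')$ is a nonzero multiple of $x-c_i$ and is orthogonal to $a+a'$.
In the limit, $\scal{e_{ji}}{e_{jk}+e_{jk'}}=0$. This forces $k\ne k'$ and
$|\theta_i-\theta_k|=|\theta_i-\theta_{k'}|$, so
$2\theta_i=\theta_k+\theta_{k'}$. But a sum of two distinct powers of $2$ is
not a power of $2$.

\step{Conclusion:}
Fix $r$ so small that the discs are disjoint and the claim holds. Every point
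of a cycle of a word in $\Wr$ lies in $E$. It determines its letter, by
disjointness, and its predecessor, by the claim. So if two cycles share a
point, then after a translation their periodic sequences of letters agree on
a half-line, and therefore everywhere.
\end{proof}

\begin{theorem}\label{t:proj}
For every saturated $L\subseteq\Wr$ there are nonempty closed convex sets
$C_1,\dots,C_m\subseteq\RR^3$ whose projectors satisfy $\cL\cap\Wr=L$.
\end{theorem}
\begin{proof}
Take the discs of Lemma~\ref{l:discs}, with centres $c_i$ and radius $r$. By
Brouwer's theorem, each $w\in L$ has a $w$-cycle of $(P_{D_i})$. Choose one
for each $w\in L$, and let $S$ be the countable set of all their points.
Write $S$ as an increasing union of finite sets $S_n$, $n\ge1$. Let $Z_{i,n}$
be the union of $S_n\cap D_i$ and the closed disc with centre $c_i$ and
radius $(1-1/n)r$, and put
\[
C_i:=\overline{\operatorname{conv}}\bigcup_{n\ge1}
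Z_{i,n}\times\left[n,+\infty\right[ .
\]
In the notation of Lemma~\ref{l:shadow}, we claim that
$K_i=\operatorname{int}D_i\cup(S\cap D_i)$. Clearly $K_i$ contains this set
and lies in $D_i$. Let $s\notin S$ be a boundary point of $D_i$. The affine
function $\ell(y):=\scal{s-y}{s-c_i}$ is positive on $D_i\setminus\{s\}$, so
it has a minimum $\delta_N>0$ on the compact set $Z_{i,N}$. The inequality
$t+N\ell(y)/\delta_N\ge N$ holds on $Z_{i,n}\times\left[n,+\infty\right[$
both for $n\le N$ and for $n>N$. Hence it holds on $C_i$. A point
$(s,t)\in C_i$ would satisfy $t\ge N$ for every $N$, so $s\notin K_i$.

Lemma~\ref{l:shadow} now gives $L\subseteq\cL$. If $w\in\cL\cap\Wr$, it gives
a $w$-cycle with $y_k\in K_{w_k}$. The discs are disjoint, so $y_k$ is a
boundary point of $D_{w_k}$, and therefore $y_k\in S$. By
Lemma~\ref{l:discs}, $w\in L$.
\end{proof}

In particular, any of the $2^{(m-1)!}$ sets of cyclic orders of $I$ can be
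the set of orders in which $m$ projectors in $\RR^3$ have a cycle. In the
plane, where De Pierro's example lives, far fewer patterns are possible.

\begin{proposition}
As $(T_i)$ ranges over all $m$-tuples of projectors in $\RR^2$, the set
$\{w\in\cL\mid w\text{ contains every letter}\}$ takes at most
$(4m+1)^{2m}$ values. Hence Theorem~\ref{t:proj} fails in $\RR^2$ for
$m\ge3$, and for $m\ge6$ it fails already for the words that are
permutations of $I$.
\end{proposition}
\begin{proof}
Let $T_i=P_{C_i}$, and suppose that some word $w\notin\cL$ contains every
letter. By \eqref{e:zero} and \eqref{e:int}, $0$ is a boundary point of
$\cran(\Id-T_w)$. By \eqref{e:range}, this convex set contains each
$\ran(\Id-T_i)$. So there is $e\ne0$ with $\scal{e}{x-T_ix}\le0$ for all $x$
and $i$. For $c\in C_i$ and $x:=c+e$, the inequality
$\scal{x-T_ix}{c-T_ix}\le0$ becomes $\|x-T_ix\|^2\le\scal{e}{x-T_ix}\le0$.
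Thus $C_i+e\subseteq C_i$, and after a rotation Lemma~\ref{l:shadow} applies
with $d=1$. If there is no such $w$, the same value is produced by
$C_i=\RR^2$, to which that lemma also applies.

So the value is determined by $m$ intervals $K_i$. It is unchanged when an
increasing homeomorphism $\varphi$ of $\RR$ is applied to them, because
$P_{\varphi(D)}\circ\varphi=\varphi\circ P_D$ for closed intervals $D$. We
may therefore assume that all finite endpoints lie in $\{1,\dots,2m\}$. Each
of the $2m$ endpoints is then infinite, or is one of $2m$ numbers and is
included or excluded. This gives the bound. Finally, for $m\ge3$ the words
$(12)^k3\cdots m\in\Wr$ are pairwise inequivalent, and for $m\ge6$ we have
$2^{(m-1)!}>(4m+1)^{2m}$.
\end{proof}

\section{Convex Combinations}\label{s:conv}

In this section, $G_i:=\Id-T_i$, $G_\lambda:=\Id-T_\lambda$ and
$v_\lambda:=v_{T_\lambda}$. Since $\Delta$ is $\sigma$-compact, its
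$F_\sigma$ subsets are the countable unions of compact subsets. Our second
main result describes the possible sets of weights.

\begin{theorem}\label{t:weights}
A set $\Lambda\subseteq\Delta$ equals $\cA$ for some family of $m$ firmly
nonexpansive mappings if and only if it is $F_\sigma$. In that case the
mappings can be chosen to be $C^\infty$ proximal mappings on $\RR^m$ with
$v_{T_i}=0$.
\end{theorem}
\begin{proof}
For necessity, it suffices to show that each set
\[
\cA_N:=\{\lambda\in\Delta\mid G_\lambda x=v_\lambda
\text{ for some $x$ with }\|x\|\le N\}
\]
is closed in $\Delta$. Let $\lambda^n\in\cA_N$ converge to
$\lambda\in\Delta$, with witnesses $x_n$. We may assume that
$x_n\rightharpoonup x$, where $\|x\|\le N$. As $G_{\lambda^n}\to G_\lambda$
uniformly on bounded sets, every $y\in X$ satisfies
\[
\limsup_n\|G_\lambda x_n\|=\limsup_n\|G_{\lambda^n}x_n\|
\le\lim_n\|G_{\lambda^n}y\|=\|G_\lambda y\|.
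\]
So $(G_\lambda x_n)$ is a minimizing sequence for the norm on the convex set
$\cran\,G_\lambda$, and it converges strongly to $v_\lambda$. By the
demiclosedness principle, $G_\lambda x=v_\lambda$.

For sufficiency, take affinely independent points
$p_1,\dots,p_m\in\RR^{m-1}$ and write $p_\lambda:=\sum_i\lambda_ip_i$. Apply
Lemma~\ref{l:lift} with $S_ix:=(x+p_i)/2$ and
$F:=\{p_\lambda\mid\lambda\in\Lambda\}$. Then $T_\lambda$ fixes $(x,t)$ if
and only if $t\ge H(x)$ and $x=p_\lambda$. By \eqref{e:zero}, $\cA=\Lambda$.
\end{proof}

In lower dimension, not even a singleton can be realized:

\begin{proposition}
If $\dim X<m$, then $\cA$ has no isolated points.
\end{proposition}
\begin{proof}
Let $\lambda\in\Delta$ and $G_\lambda x=v_\lambda$. Suppose first that $0$ is
an interior point of $\cran\,G_\lambda$. Then $0$ is interior to a simplex
with vertices $G_\lambda y_j$. For $\mu\in\Delta$ near $\lambda$, it is also
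interior to the simplex with vertices $G_\mu y_j$. So $\mu\in\cA$ by
\eqref{e:int}.

Otherwise there is a unit vector $e$ such that $v_\lambda\in\RR_+e$ and
$v_\lambda$ minimizes $\scal{e}{\cdot}$ on $\cran\,G_\lambda$. By
\eqref{e:range} and the positivity of the $\lambda_i$, each $G_ix$ minimizes
$\scal{e}{\cdot}$ on $\ran G_i$. Consequently, if $\mu\in\Delta$ and
$G_\mu x\in\RR_+e$, then
\[
(\forall y\in X)\quad
\|G_\mu y\|\ge\scal{e}{G_\mu y}\ge\scal{e}{G_\mu x}=\|G_\mu x\|,
\]
and so $\mu\in\cA$. The conditions $\sum_i\zeta_i=0$ and
$\sum_i\zeta_iG_ix\in\RR e$ amount to $\dim X<m$ homogeneous linear equations
for $\zeta\in\RR^m$. Take a nonzero solution, with its sign chosen so that
$\sum_i\zeta_iG_ix\in\RR_+e$. Then $\lambda+s\zeta\in\cA$ for all small
$s>0$.
\end{proof}

\section{Affine Subspaces}\label{s:aff}

For projectors onto affine subspaces, $T_w$ is a sweep of the block Kaczmarz
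method, and the fixed points of $T_\lambda$ are the weighted least squares
solutions. We treat both at once. From now on,
\[
\boxed{m\ge3\quad\text{and}\quad\cM:=\Wr\sqcup\Delta,}
\]
where $\Wr$ is discrete. A compact subset of $\cM$ thus consists of finitely
many words and a compact set of weights. We call $g\colon\cM\to\RR$
\emph{admissible} if it is continuous on $\Delta$ and constant on each
$\sim$-class in $\Wr$.

A \emph{probe} $(A_i,b_i)_{i\in I}$ consists of affine subspaces $A_i$ of a
Euclidean space $Y$, whose direction spaces $V_i$ satisfy $V_i\cap V_j=\{0\}$
for $i\ne j$, together with vectors $b_i\in Y$. Write $P_i:=P_{A_i}$. For
$\mu\in\cM$, the fixed space of the linear part of $P_\mu$ is the
intersection of the (at least two) spaces $V_i$ involved, which is $\{0\}$.
So $P_\mu$ has exactly one fixed point. The \emph{response} of the probe is
the continuous function $\beta\colon\cM\to\RR$ given by
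\begin{equation}\label{e:resp}
\beta(w):=\frac1n\sum_{k=1}^n\scal{b_{w_k}}{y_{k-1}-y_k},\qquad
\beta(\lambda):=\sum_{i\in I}\lambda_i\scal{b_i}{y-P_iy},
\end{equation}
where $(y_k)$ is the $w$-cycle and $y$ is the fixed point of $P_\lambda$.
Taking the Cartesian product of two probes adds their responses, and
multiplying all $b_i$ by a scalar multiplies the response by it. So the
responses form a vector space. Since $y-P_iy\perp V_i$, we may replace $b_i$
by $P_{V_i^\perp}b_i$ without changing $\beta$.

\begin{lemma}\label{l:dense}
On every compact set $K\subseteq\cM$, every admissible function is a uniform
limit of responses.
\end{lemma}
\begin{proof}
Let $\cB$ be the closure of the space of responses in $C(K)$. Consider a word
$p=p_1\cdots p_N$ with $N\ge2$ and $p_k\ne p_{k-1}$ for $2\le k\le N$. With
$\xi_i:=\lambda_i/(1-\lambda_i)$, define the admissible function $\nu_p$ by
\[
\nu_p(w):=\frac1n\,\#\{1\le j\le n\mid w_{j-N+1}\cdots w_j=p\},\qquad
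\nu_p(\lambda):=\lambda_{p_1}\lambda_{p_N}\prod_{k=2}^{N-1}\xi_{p_k}.
\]
Thus $\nu_p(w)$ is the frequency of $p$ in the periodic extension of $w$.

\step{Claim 1:} $\nu_p\in\cB$.\\
We build a probe that counts occurrences of $p$ in the manner of a shift
register. For $0<\delta<\frac12$, choose a basis $e_1,\dots,e_N$ of $\RR^N$
consisting of unit vectors with $\scal{e_k}{e_{k+1}}=\delta$ and
$\scal{e_k}{e_l}=0$ for $|k-l|\ge2$. This is possible because the prescribed
Gram matrix is strictly diagonally dominant. Write $[\,\cdot\,]$ for $1$ or
$0$ according as a statement is true or false, and put
\[
V_i:=\operatorname{span}\{e_k\mid k\ge2,\ p_k=i\},\qquad
A_i:=[p_1=i]\,e_1+V_i .
\]
For each $i$, the vectors $e_k$ with $p_k=i$ are orthonormal. Hence
\[
P_iy=[p_1=i]\,e_1+\sum_{k\ge2}[p_k=i]\scal{y}{e_k}e_k .
\]
In the coordinates $z$ defined by $y=\sum_k\delta^{k-1}z_ke_k$, with
$z_{N+1}:=0$, the projector $P_i$ becomes the mapping $Z_i$ given by
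\begin{equation}\label{e:Z}
(Z_iz)_1=[p_1=i],\qquad
(Z_iz)_k=[p_k=i]\,(z_{k-1}+z_k+\delta^2z_{k+1})\quad(2\le k\le N).
\end{equation}
Choose $b_{p_N}$ so that $\scal{b_{p_N}}{y}=-z_N$, and let all other $b_i$ be
zero. The response is
\begin{equation}\label{e:respZ}
\beta(w)=\frac1n\sum_{j=1}^n[w_j=p_N]\,(z^j_N-z^{j-1}_N),\qquad
\beta(\lambda)=\lambda_{p_N}\big((Z_{p_N}z)_N-z_N\big),
\end{equation}
where $(z^j)$ is the $w$-cycle of $(Z_i)$ and $z$ is the fixed point of
$Z_\lambda$.

Formulae \eqref{e:Z} and \eqref{e:respZ} also make sense for $\delta=0$. Then
the linear part of $Z_\mu$ is triangular. Its diagonal entries are $0$ if
$\mu$ is a word, and $0,\lambda_{p_2},\dots,\lambda_{p_N}$ if $\mu=\lambda$.
None of them equals $1$. Hence the fixed point of $Z_\mu$, and with it
\eqref{e:respZ}, is jointly continuous in
$(\delta,\mu)\in\left[0,\frac12\right[\times\cM$. It remains to check that
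\eqref{e:respZ} equals $\nu_p$ when $\delta=0$.

For a word $w$, we have $z^{j-1}_k=0$ unless $w_{j-1}=p_k$. Since
$w_{j-1}\ne w_j$, it follows that $[w_j=p_k]z^{j-1}_k=0$. Therefore
$z^j_1=[w_j=p_1]$ and $z^j_k=[w_j=p_k]z^{j-1}_{k-1}$ for $k\ge2$. Thus
$z^j_N=[w_{j-N+1}\cdots w_j=p]$, and
$\beta(w)=\frac1n\sum_jz^j_N=\nu_p(w)$. For a weight $\lambda$, the fixed
point equation gives $z_1=\lambda_{p_1}$ and $z_k=\xi_{p_k}z_{k-1}$ for
$k\ge2$. So $\beta(\lambda)=\lambda_{p_N}z_{N-1}=\nu_p(\lambda)$.

\step{Claim 2:} $\cB$ contains every function in $C(K)$ that vanishes on
$K\cap\Wr$.\\
Let $N_0\ge1$ bound the lengths of the words in $K$, and put
$q:=(12)^{N_0}3$. This word does not occur in a sequence of period at most
$N_0$, since the letter $3$ would have to appear among its first $2N_0$
letters. Let $p:=q\,r\,1$, where $r$ is any concatenation, possibly empty, of
the blocks $1i$ ($i\ne1$) and $123$. Adjacent letters of $p$ are distinct,
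and $\nu_p=0$ on $K\cap\Wr$. On $\Delta$, the quotient $\nu_p/\nu_{q1}$ runs
through all monomials in the functions $\xi_1\xi_i$ ($i\ne1$) and
$\xi_1\xi_2\xi_3$. These functions separate the points of $\Delta$, because
$\xi_1=(\xi_1\xi_2)(\xi_1\xi_3)/(\xi_1\xi_2\xi_3)$. Since $\nu_{q1}$ is
positive and continuous on $\Delta$, the claim follows from Claim~1 and the
Stone--Weierstrass theorem.

\step{Conclusion:}
For $w\in K\cap\Wr$, put $p:=w^{N_0!}$. Then $\nu_p$ is a positive constant
on the class of $w$. If $u\in K\cap\Wr$ and $\nu_p(u)>0$, then $p$ is a power
of a cyclic shift of $u$, because the length of $u$ divides that of $p$; so
$u\sim w$. Hence any admissible function agrees on $K\cap\Wr$ with a linear
combination of such functions $\nu_p$. The combination lies in $\cB$ by
Claim~1, and the difference lies in $\cB$ by Claim~2.
\end{proof}

We now convert responses into positions of fixed points, by tilting the
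subspaces slightly along a new common direction.

\begin{proposition}\label{p:finite}
Let $K\subseteq\cM$ be compact, let $g$ be admissible, and let $\eta>0$.
There are a Euclidean space $E$, a unit vector $e\in E$, and affine subspaces
$C_i\subseteq E$ with $\operatorname{dist}(0,C_i)\le\eta$, whose projectors
$T_i$ have the following property. For every $\mu\in K$, the mapping $T_\mu$
has a unique fixed point $x_\mu$, and
\[
\|x_\mu-g(\mu)e\|\le\eta .
\]
\end{proposition}
\begin{proof}
All probes in this proof have $b_i\perp V_i$. Write $A_i=a_i+V_i$ with
$a_i\perp V_i$. For $t\in\RR$, the projector onto $A_i+tb_i$ is
\[
P_i^t\colon y\mapsto P_iy+tb_i=P_{V_i}y+a_i+tb_i .
\]
For fixed $(V_i,b_i)$, the cycles, the fixed points and the response depend
linearly on $(a_i)_{i\in I}$. So the response of $(A_i+tb_i,b_i)$ is
$\beta-t\gamma$, where $-\gamma$ is the response of $(b_i+V_i,b_i)$.

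\step{Claim:} There is a probe with $\gamma>0$ and
$|\beta/\gamma-g|\le\eta/2$ on $K$.\\
The probe with $Y=\RR$, $A_i=\{0\}$ and $b_i=i$ has $\beta_0=0$ and
\[
\gamma_0(w)=\frac1{2n}\sum_{k=1}^n(w_k-w_{k-1})^2,\qquad
\gamma_0(\lambda)=\sum_i\lambda_ii^2-\Big(\sum_i\lambda_ii\Big)^2 .
\]
The function $\gamma_0$ is positive and admissible. By Lemma~\ref{l:dense},
applied to $g\gamma_0$, there is a probe $(A_i,b_i)$, with associated
functions $\beta_1$ and $\gamma_1$, such that
$|\beta_1/\gamma_0-g|\le\eta/4$ on $K$. For $M>0$, the probe $(MA_i,b_i/M)$
has associated functions $\beta_1$ and $\gamma_1/M^2$. Its product with the
first probe has $\beta=\beta_1$ and $\gamma=\gamma_0+\gamma_1/M^2$. Any
sufficiently large $M$ will do.

\step{Conclusion:}
Take a probe as in the claim. Put $E:=Y\times\RR$, $e:=(0,1)$ and, for
$\eps>0$,
\[
C_i:=\{(\eps y,t)\mid t\in\RR,\ y\in A_i+tb_i\}.
\]
Then $\operatorname{dist}(0,C_i)\le\eps\|a_i\|$. Let
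$T_i(\eps y,t)=(\eps y',t')$. Then $y'=P_iy+t'b_i$, and $t'$ minimizes
$\eps^2\|y-P_iy-t'b_i\|^2+(t-t')^2$. This gives
\begin{equation}\label{e:tilt}
y'=P_i^ty+\eps^2s\,b_i,\qquad t'=t+\eps^2s,\qquad\text{where}\quad
s:=\frac{\scal{b_i}{y-P_i^ty}}{1+\eps^2\|b_i\|^2}.
\end{equation}
Composing or averaging these formulae, we can write
\[
T_\mu(\eps y,t)
=\big(\eps\,U_\mu^\eps(y,t),\;t+\eps^2\sigma_\mu^\eps(y,t)\big).
\]
Here $\sigma^\eps_\mu$ is the sum of the $n$ successive values of $s$ if
$\mu$ is a word, and the $\lambda$-weighted mean of the $m$ values of $s$ if
$\mu=\lambda$. By \eqref{e:tilt}, the mappings $U^\eps_\mu$ and
$\sigma^\eps_\mu$ are affine in $(y,t)$, with coefficients that extend
continuously to $(\eps,\mu)\in[0,1]\times K$. For $\eps>0$, the point
$(\eps y,t)$ is fixed by $T_\mu$ if and only if $(y,t)$ solves the square
linear system
\begin{equation}\label{e:sys}
y=U^\eps_\mu(y,t),\qquad \sigma^\eps_\mu(y,t)=0 .
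\end{equation}

For $\eps=0$, the first equation says that $y$ is the unique fixed point of
$P^t_\mu$. By \eqref{e:resp}, the second then says that
$\beta(\mu)-t\gamma(\mu)=0$. So \eqref{e:sys} has exactly one solution for
$\eps=0$ and each $\mu\in K$, and its matrix is invertible. By compactness,
the matrix stays invertible for all small $\eps$ and all $\mu\in K$, and the
solutions converge uniformly on $K$ as $\eps\to0$. Hence
$x_\mu=(\eps y,t)\to(\beta(\mu)/\gamma(\mu))\,e$ uniformly on $K$. Any
sufficiently small $\eps$ has the required properties.
\end{proof}

The last main result follows by taking an infinite product.

\begin{theorem}\label{t:affine}
Suppose that $m\ge3$ and $\dim X=\infty$. Let $L\subseteq\Wr$ be saturated,
and let $\Lambda\subseteq\Delta$ be $F_\sigma$. Then there are closed affine
subspaces $C_1,\dots,C_m$ of $X$ whose projectors satisfy
\[
\cL\cap\Wr=L\qquad\text{and}\qquad\cA=\Lambda .
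\]
\end{theorem}
\begin{proof}
Write $\Lambda$ as an increasing union of compact sets $\Lambda_n$, $n\ge1$.
With $\operatorname{dist}(\cdot,\varnothing):=+\infty$, put
\[
H_j(\lambda):=\sum_{n=1}^j
\min\{1,\,j\operatorname{dist}(\lambda,\Lambda_n)\}\qquad(j\ge0).
\]
These continuous functions increase from $H_0=0$ to
$\#\{n\mid\lambda\notin\Lambda_n\}$. For $j\ge1$, define an admissible
function by $g_j:=\sqrt{H_j-H_{j-1}}$ on $\Delta$, $g_j:=0$ on $L$, and
$g_j:=1$ on $\Wr\setminus L$. Then
\begin{equation}\label{e:sum}
\sum_{j\ge1}g_j(\mu)^2<+\infty
\quad\Leftrightarrow\quad\mu\in L\sqcup\Lambda .
\end{equation}

Write $\cM$ as an increasing union of compact sets $K_j$.
Proposition~\ref{p:finite}, applied to $(K_j,g_j,2^{-j})$, yields affine
subspaces $C_{i,j}$ of Euclidean spaces $E_j$. Identify the Hilbert sum
$X_0:=\bigoplus_jE_j$ with a closed subspace of $X$, and set
\[
C_i:=\{(x_j)_{j\ge1}\in X_0\mid x_j\in C_{i,j}\text{ for all }j\}.
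\]
As $\operatorname{dist}(0,C_{i,j})\le2^{-j}$, this is a nonempty closed
affine subspace. Its projector $T_i$ takes values in $X_0$ and acts blockwise
on $X_0$. So the fixed points of $T_\mu$ are exactly the square-summable
sequences of blockwise fixed points.

Fix $\mu\in\cM$. Every block has a fixed point: the minimal displacement
vector is $0$ by \eqref{e:zero}, and an affine mapping on $E_j$ has closed
range. For all large $j$ we have $\mu\in K_j$. The fixed point in $E_j$ is
then unique, and its norm differs from $g_j(\mu)$ by at most $2^{-j}$. By
\eqref{e:sum}, $T_\mu$ has a fixed point if and only if
$\mu\in L\sqcup\Lambda$. Since $v_{T_\mu}=0$ by \eqref{e:zero}, the theorem
follows.
\end{proof}

Here are three special cases. The first is a version of De Pierro's example
in which all three sets are affine.

\begin{corollary}
Each of the following holds for the projectors onto some triple of closed
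affine subspaces of $\ell^2$.
\begin{enumerate}
\item[\rm(i)] $T_3T_2T_1$ has a fixed point, but $T_3T_1T_2$ has none.
\item[\rm(ii)] Every weighted least squares problem has a solution, but no
composition involving at least two of the projectors has a fixed point.
\item[\rm(iii)] Every composition has a fixed point, and the least squares
problem with weights $\lambda\in\Delta$ has a solution if and only if
$\lambda\in\mathbb Q^3$.
\end{enumerate}
\end{corollary}
\begin{proof}
In Theorem~\ref{t:affine}, take for $(L,\Lambda)$ the pairs
$(\{w\mid w\sim123\},\Delta)$, $(\varnothing,\Delta)$ and
$(\Wr,\Delta\cap\mathbb Q^3)$, respectively.
\end{proof}

\begin{remark}
Both hypotheses of Theorem~\ref{t:affine} are needed. If $\dim X<\infty$,
then affine mappings have closed range, so $\cL=W$ and $\cA=\Delta$. If
$m=2$, then $\Wr$ is a single class. Moreover, each of $T_2T_1$ and
$T_\lambda$ then has a fixed point exactly when the distance between $C_1$
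and $C_2$ is attained (see \cite{CG} for the composition; the fixed points of
$T_\lambda$ are the minimizers of
$\sum_i\lambda_i\operatorname{dist}(\cdot,C_i)^2$).
\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{BCC} J.-B. Baillon, P.L. Combettes, and R. Cominetti,
Asymptotic behavior of compositions of under-relaxed nonexpansive operators,
\emph{J. Dyn. Games} 1 (2014), 331--346.

\bibitem{Bau03} H.H. Bauschke,
The composition of projections onto closed convex sets in Hilbert space is
asymptotically regular, \emph{Proc. Amer. Math. Soc.} 131 (2003), 141--146.

\bibitem{BC} H.H. Bauschke and P.L. Combettes,
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces},
second edition, Springer, 2017.

\bibitem{BMMW12} H.H. Bauschke, V. Mart\'in-M\'arquez, S.M. Moffat, and
X. Wang, Compositions and convex combinations of asymptotically regular firmly
nonexpansive mappings are also asymptotically regular,
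\emph{Fixed Point Theory Appl.} 2012:53.

\bibitem{BM18} H.H. Bauschke and W.M. Moursi,
The magnitude of the minimal displacement vector for compositions and convex
combinations of firmly nonexpansive mappings,
\emph{Optim. Lett.} 12 (2018), 1465--1474; numbering as in arXiv:1712.00487.

\bibitem{BM20} H.H. Bauschke and W.M. Moursi,
On the minimal displacement vector of compositions and convex combinations of
nonexpansive mappings, \emph{Found. Comput. Math.} 20 (2020), 1653--1666;
numbering as in arXiv:1809.01196.

\bibitem{CG} W. Cheney and A.A. Goldstein,
Proximity maps for convex sets,
\emph{Proc. Amer. Math. Soc.} 10 (1959), 448--450.

\bibitem{CRW} R. Cominetti, V. Roshchina, and A. Williamson,
A counterexample to De Pierro's conjecture on the convergence of
under-relaxed cyclic projections, \emph{Optimization} 68 (2019), 3--12;
numbering as in arXiv:1801.03216.

\bibitem{DeP} A.R. De Pierro,
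From parallel to sequential projection methods and vice versa in convex
feasibility: results and conjectures, in \emph{Inherently Parallel Algorithms
in Feasibility and Optimization and Their Applications}, North-Holland, 2001,
187--201.

\bibitem{KP} A. Komisarski and A. Paszkiewicz,
On the stability of the existence of fixed points for the
projection-iterative methods with relaxation, arXiv:1405.5183.

\bibitem{Moreau} J.-J. Moreau,
Proximit\'e et dualit\'e dans un espace hilbertien,
\emph{Bull. Soc. Math. France} 93 (1965), 273--299.

\bibitem{Pazy} A. Pazy,
Asymptotic behavior of contractions in Hilbert space,
\emph{Israel J. Math.} 9 (1971), 235--240.

\bibitem{RW} R.T. Rockafellar and R.J-B. Wets,
\emph{Variational Analysis}, Springer, 1998.

\end{thebibliography}
\end{document}
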